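\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Heat}{\mathrm{Heat}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Negative Curvature Squares the Size of the Reference Set for Kernel Maximum Mean Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether computing kernel maximum mean discrepancy from weighted reference points takes more points than making their heat flat. We answer this for the heat kernel on closed orientable surfaces of constant curvature. With $r$ points the heat can always be flattened to within $e^{-cr}$. The best error in the statistic, uniformly over relabelings of the data, is $e^{-\Theta(r)}$ on spheres and flat tori, but $e^{-\Theta(\sqrt r)}$ on every hyperbolic surface. The result comes from two-sided bounds on the singular values of the pointwise products of eigenfunctions. We also show that the eigenfunctions of a hyperbolic surface are algebraically independent, which gives the exact number of reference points needed for band-limited kernels.
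\end{abstract}

\section{Introduction}

This note compares two tasks that can be given to a small weighted subset of a data set. The first is to emit heat that looks like the heat emitted by all of the data. The second is to reproduce the kernel maximum mean discrepancy (MMD) two sample statistic \cite{gretton}.

For samples $X,Y$ and a kernel of the form $K=k^2$, the squared MMD is the average over $X\cup Y$ of $w^2$, where the witness $w$ is the difference of the two samples smoothed by $k$. Cheng, Cloninger and Coifman \cite{ccc} evaluate $w$ only on a reference set. Cloninger \cite{cloninger}, building on \cite{ls}, adds weights and bounds the resulting error by two terms. One measures how flat the heat from the reference points is. The other measures how much energy $w^2$ has at high frequencies, and is assumed to be small. It is natural to ask whether the second term reflects a real cost. Are as many points as it takes to flatten the heat also enough to compute the MMD?

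We show that the answer depends on the curvature. Accuracy $\delta$ in the heat takes $O(\log(1/\delta))$ points on any closed surface. Accuracy $\delta$ in the MMD takes on the order of $\log(1/\delta)$ points on a sphere or a flat torus, and on the order of $\log^2(1/\delta)$ points on a hyperbolic surface. The lower bound holds for large random samples from any positive $C^1$ densities, including the uniform one, however the points and weights are chosen. Work on kernel quadrature and thinning \cite{hol,carrell} supplies upper bounds for such problems, and our upper bounds use the same Carath\'eodory argument as \cite{hol}. The new part is the hyperbolic lower bound.

That bound is a statement about products of eigenfunctions. For a fixed pair $\phi_i,\phi_j$ on a hyperbolic surface, the coefficients $\langle\phi_i\phi_j,\phi_l\rangle$ decay exponentially in the frequency of $\phi_l$ \cite{sarnak,br}. On any closed manifold, the products of the first $n$ eigenfunctions are approximated to polynomial accuracy by a space of dimension $n^{1+o(1)}$ \cite{lss}. These results say that products can be compressed. We need the converse, that the small tails of different products point in different directions, and we prove that $cn^2$ directions survive at accuracy $e^{-Cn}$. The closest results we know in this direction are qualitative. Hyperbolic surfaces have no eigenbasis whose products are all finite sums of eigenfunctions \cite{ss}, and monomials in eigenfunctions are linearly independent for a generic Riemannian metric \cite{fhl}. We obtain this independence for every closed hyperbolic surface. The idea of continuing eigenfunctions to the edge of their complex domain is taken from Sarnak \cite{sarnak} and Bernstein and Reznikov \cite{br}.

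We state and prove the bounds for MMD in Section \ref{sec:mmd}, and prove the estimate on products that they rely on in Section \ref{sec:prod}. Section \ref{sec:ex} treats band-limited kernels and the choice of weights.

\section{Matching Bounds for MMD}\label{sec:mmd}

Let $M$ be a closed, connected, orientable surface of constant curvature, with its area measure normalized to have mass one. Let $\phi_0=1,\phi_1,\dots$ be a real orthonormal eigenbasis, with $-\Delta\phi_j=\mu_j\phi_j$ in increasing order, and let $V_n=\mathrm{span}(\phi_0,\dots,\phi_n)$. We use the standard bounds
\[
\mu_j\asymp j,\qquad \|\phi_j\|_{C^4}\le Cj^C,\qquad \sum_{j\le n}\phi_j(x)^2\le Cn\qquad(j,n\ge1).
\]
Fix $t>0$ and let $k(x,z)=k_x(z)=\sum_je^{-t\mu_j}\phi_j(x)\phi_j(z)$ be the heat kernel. Let $X$ and $Y$ be independent samples of $N/2$ points each from strictly positive $C^1$ densities $p$ and $q$, which may be equal, and let $Z=X\cup Y$. The positive constants $c,C$ depend only on $M,t,p,q$ and may change from line to line.

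A \emph{relabeling} is a split of $Z$ into halves $X',Y'$, as used in a permutation test. Its witness is $w=\frac2N(\sum_{x\in X'}k_x-\sum_{y\in Y'}k_y)$. A \emph{reference set} is a subset $R\subset Z$ with weights $a_z\ge0$ that sum to one. The full and reference set statistics are
\[
MMD^2(X',Y')=\frac1N\sum_{z\in Z}w(z)^2,\qquad MMD_a^2(X',Y')=\sum_{z\in R}a_zw(z)^2 .
\]
These are the statistics of \cite{cloninger}, divided by $N$. Their difference is $\nu(w^2)$, where $\nu=\sum_{z\in R}a_z\delta_z-\frac1N\sum_{z\in Z}\delta_z$. We define
\[
\Err=\max_{X',Y'}|\nu(w^2)|,\qquad \Heat=\max_{x\in M}|\nu(k_x)|,\qquad Q_n=\max_{1\le i,j\le n}|\nu(\phi_i\phi_j)|.
\]
The flatness term in \cite{cloninger} is the norm of $\nu$ after a step of a lazy random walk on the data. The quantity $\Heat$ is its analogue for diffusion on $M$. We first show that the error is governed by the products $\phi_i\phi_j$.

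\begin{lemma}\label{lem:labels}
We always have $\Err\le CQ_n+Ce^{-cn}$. Let $L=\lfloor N/\log^{3/2}N\rfloor$. With probability tending to one,
\begin{equation}\label{eq:frame}
\sum_{x\in X}g(x)^2\ge cN\|g\|_2^2\quad\text{and}\quad\sum_{y\in Y}g(y)^2\ge cN\|g\|_2^2\qquad\text{for all }g\in V_L .
\end{equation}
On this event, every reference set satisfies $Q_n\le Ce^{Cn}(N^2\Err+e^{-cL})$ for all $n\le L$.
\end{lemma}

\begin{proof}
Every witness has the form $w=\sum_{j\ge1}w_j\phi_j$ with $|w_j|\le Ce^{-cj}$, and $\nu$ has total variation at most $2$. This gives the first claim. The matrices $(\phi_i(x)\phi_j(x))_{i,j\le L}$ are positive semidefinite, with norm at most $CL$ and expectation at least $cI$. By the matrix Chernoff bound \cite[Theorem 1.1]{tropp}, \eqref{eq:frame} fails with probability at most $2(L+1)e^{-cN/L}\to0$.

Fix $1\le i,j\le n$. By \eqref{eq:frame} there is $\alpha\in\R^X$ with $\sum_x\alpha_x\phi_l(x)=\delta_{il}$ for $0\le l\le L$ and $\|\alpha\|_2\le CN^{-1/2}$. Then $\|\alpha\|_1\le C$, $\sum_x\alpha_x=0$, and $\sum_x\alpha_xk_x=e^{-t\mu_i}\phi_i+O(e^{-cL})$ uniformly. Choose $\beta\in\R^Y$ in the same way for $j$. For fixed $x_0\in X$ and $y_0\in Y$ we get
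\[
e^{-t(\mu_i+\mu_j)}\nu(\phi_i\phi_j)=\sum_{x\ne x_0,\,y\ne y_0}\alpha_x\beta_y\,\nu\big((k_x-k_{x_0})(k_y-k_{y_0})\big)+O(e^{-cL}).
\]
Take four relabelings that separate $x$ from $x_0$, separate $y$ from $y_0$, and agree elsewhere. Their witnesses are $w_*\pm\frac2N(k_x-k_{x_0})\pm\frac2N(k_y-k_{y_0})$ for a common $w_*$. The alternating sum of their squares is $32N^{-2}(k_x-k_{x_0})(k_y-k_{y_0})$. So each value of $\nu$ on the right is at most $N^2\Err/8$ in modulus.
\end{proof}

For a symmetric $n\times n$ matrix $\xi$ with Frobenius norm $|\xi|$, write $f_\xi=\sum_{i,j=1}^n\xi_{ij}\phi_i\phi_j$. We need two facts about hyperbolic surfaces, both proved in Section \ref{sec:prod}. First, $f_\xi$ extends holomorphically to a fixed complex neighborhood of $M$, where it is bounded by $e^{C\sqrt n}|\xi|$ (Lemma \ref{lem:riemann}). Second, for large $n$ there is a space $S_n$ of real symmetric matrices with
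\begin{equation}\label{eq:input}
\dim S_n\ge cn^2,\qquad \|f_\xi\|_2\ge e^{-Cn}|\xi|\quad\text{for all }\xi\in S_n
\end{equation}
(Theorem \ref{thm:prod}). Giving up one dimension, we may assume that each $f_\xi$ with $\xi\in S_n$ has mean zero.

\begin{lemma}\label{lem:osc}
Let $M$ be hyperbolic. There is a constant $C_1$ such that $|\int_Me^{if_\xi}p\,|\le\frac12$ whenever $\xi\in S_n$ and $|\xi|\ge e^{C_1n}$.
\end{lemma}

\begin{proof}
We use propagation of smallness from measurable sets \cite{vessella,aewz}, applied along a finite chain of coordinate balls. It says that if $g$ is holomorphic and bounded by $B$ on a fixed complex neighborhood of $M$, and $|g|\le\eta$ on a subset of $M$ of measure at least $\delta$, then $\sup_M|g|\le C_\delta\eta^{\theta}B^{1-\theta}$ for some $\theta=\theta_\delta\in(0,1)$.

Write $f=f_\xi$ and apply this to $g=|\nabla f|^2/|\xi|^2$. Here $B\le e^{C\sqrt n}$ by Cauchy's estimates, and $\sup_Mg\ge e^{-Cn}$ by \eqref{eq:input} and the Poincar\'e inequality. It follows that for $b=e^{-Cn}|\xi|$, with $C$ large enough, we have $|\nabla f|\ge3b$ outside a set of $p$-measure $1/10$. Integrating by parts,
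\[
\int e^{if}p=\int e^{if}\frac{b^2\,p}{|\nabla f|^2+b^2}+i\int e^{if}\operatorname{div}\frac{p\,\nabla f}{|\nabla f|^2+b^2}.
\]
The first term is at most $1/5$ in modulus. The second is at most $C(b^{-1}+\|f\|_{C^2}b^{-2})\le e^{Cn}/|\xi|$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
With probability tending to one as $N\to\infty$, the following hold for all $r$ with $\log^3N\le r\le N/\log^2N$. Minima are over all reference sets with $|R|\le r$.
\begin{enumerate}
\item[(i)] For every $M$, $\ \min\Heat\le e^{-cr}$.
\item[(ii)] If $M$ is a sphere or a flat torus, then $e^{-Cr}\le\min\Err\le e^{-cr}$. Moreover, every reference set satisfies $\Err\le C\,\Heat^{c}$.
\item[(iii)] If $M$ is hyperbolic, then $e^{-C\sqrt r}\le\min\Err\le e^{-c\sqrt r}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Carath\'eodory's theorem, any $m$ functions are annihilated by $\nu$ for some reference set of at most $m+1$ points. Annihilating $\phi_1,\dots,\phi_{r-1}$ gives (i). Annihilating the products $\phi_i\phi_j$ with $i,j\le n\asymp\sqrt r$ gives the upper bound in (iii), by Lemma \ref{lem:labels}.

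On a sphere or a flat torus, $\phi_i\phi_j\in V_{Cn}$ for $i,j\le n$. Since $|\nu(\phi_l)|\le e^{t\mu_l}\Heat$, we get $\Err\le Ce^{Cn}\Heat+Ce^{-cn}$ for all $n$. Optimizing $n$ gives $\Err\le C\,\Heat^c$, and with (i) the upper bound in (ii). For the lower bound take $n=r+1$ and a unit vector $g\in\mathrm{span}(\phi_1,\dots,\phi_n)$ that vanishes on $R$. By \eqref{eq:frame}, $c\le|\nu(g^2)|\le nQ_n$. Since $\log N\le r=o(L)$, Lemma \ref{lem:labels} gives $\Err\ge e^{-Cr}$.

It remains to prove the lower bound in (iii). Zero weights are allowed, so we may take $|R|=r$. Choose $n\asymp\sqrt r$ with $\dim S_n\ge2r$. Fix the indices of the points of $R$, and condition on these points and on $Y$. At least $N/4$ points of $X$ remain independent with density $p$. Choose an $r$-dimensional subspace $S\subset S_n$ such that $f_\xi$ vanishes on $R$ for all $\xi\in S$. Define a random vector $W\in S$ by
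\[
\langle W,\xi\rangle=\sum_{z\in Z}f_\xi(z)\qquad(\xi\in S).
\]
For every choice of weights this sum equals $-N\nu(f_\xi)$, so $|W|\le NnQ_n$.

We bound the chance that $W$ is small by Esseen's Fourier method. Let $\eta=N^{-2}e^{-C_1n}$, and let $\xi$ be an independent centered Gaussian vector in $S$ with covariance $\eta^{-2}I$. By Lemma \ref{lem:osc},
\begin{align*}
\Pr(|W|\le\eta)&\le2\,\E e^{-|W|^2/2\eta^2}=2\,\E_\xi\E e^{i\langle W,\xi\rangle}\\
&\le2\big(2^{-N/4}+\Pr(|\xi|\le e^{C_1n})\big)\le2\big(2^{-N/4}+N^{-2r}\big).
\end{align*}
There are $\binom Nr$ choices of indices, and $\sum_{r\le N/\log^2N}\binom Nr=e^{o(N)}$. So the sum of these probabilities over all index sets and all $r$ in our range tends to zero. Outside the exceptional event, every reference set has $Q_n\ge\eta/(Nn)\ge e^{-C\sqrt r}$. Lemma \ref{lem:labels} then gives $\Err\ge e^{-C\sqrt r}$.
\end{proof}

We note that (i) and (iii) rule out any inequality $\Err\le C\,\Heat^c$ on a hyperbolic surface, so a term accounting for the high frequencies of $w^2$ is necessary there. Also, the error is not confined to a few unusual relabelings. At least a quarter of all relabelings separate two given disjoint pairs, so the proof of Lemma \ref{lem:labels} shows that the lower bounds hold for at least one relabeling in sixteen.

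\section{Dimension of Pointwise Products}\label{sec:prod}

We now prove \eqref{eq:input}. After rescaling the metric, $M=\Gamma\backslash\D$, where $\D$ is the unit disk with curvature $-1$ and distance $d$. We identify $\D$ with the upper half plane by the Cayley map, so that $G=PSL_2(\R)$ acts on it. Write $\mu_j=\frac14+\lambda_j^2$, where $\lambda_j\ge0$ except for finitely many $\lambda_j\in i(0,\frac12]$.

The plan is as follows. A complex point of $M$ is a geodesic segment. On a long segment, the two partial derivatives of an eigenfunction depend mainly on opposite ends, so products of derivatives are close to being a tensor product. We prove this on average with the pre-trace formula, and then return to the real surface by convexity.

\subsection{Eigenfunctions on geodesic segments}

Every eigenfunction on $\D$ extends to the bidisk \cite{vekua,br}. That is, $\phi_j(z)=u_j(z,\bar z)$ for a unique holomorphic function $u_j$ on $\D^2$, and
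\begin{equation}\label{eq:pde}
(1-zw)^2\,\partial_z\partial_wu_j=-\mu_ju_j .
\end{equation}
We write points of $\D^2$ as $P=(z,\bar y)$ and view them as geodesic segments from $y$ to $z$, as Adachi \cite{adachi} does for a related domain. The group acts by $gP=(gz,\overline{gy})$, and $u_j$ is $\Gamma$-invariant by uniqueness. Let $F_j(\tau)={}_2F_1(\frac12+i\lambda_j,\frac12-i\lambda_j;1;\tau)$. Its Taylor coefficients are positive for $j\ge1$. The next lemma is Riemann's classical representation formula, applied to \eqref{eq:pde}.

\begin{lemma}\label{lem:riemann}
Parametrize the segment from $y$ to $z$ by arc length $s\in[-T/2,T/2]$. Let $\partial_\perp$ be the derivative along its left normal, and let $\tau(s)=\frac12\big(1-\frac{\cosh s}{\cosh(T/2)}\big)$. Then
\begin{equation}\label{eq:riemann}
2u_j(z,\bar y)=\phi_j(z)+\phi_j(y)+\int_{-T/2}^{T/2}\Big(\tfrac12\tanh\tfrac T2\,F_j'(\tau)\,\phi_j-iF_j(\tau)\,\partial_\perp\phi_j\Big)ds .
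\end{equation}
In particular, for every $\alpha>\pi/2$ we have $|u_j|\le C_{\alpha,T}\,e^{\alpha|\lambda_j|}$ on segments of length at most $T$.
\end{lemma}

\begin{proof}
Move the segment to $[-b,b]$, where $b=\tanh(T/4)$, and drop the index $j$. On the real triangle $-b\le w\le z\le b$ set
\[
\mathcal R=F(\tau),\qquad \tau=\frac{(b-z)(b+w)}{(1-zw)(1+b^2)}\in[0,1).
\]
The function $\mathcal R$ is the radial eigenfunction $F(-\sinh^2\frac d2)$ with its center continued to the complex point $(b,-b)$, so it solves \eqref{eq:pde}. Hence the form
\[
(\mathcal Ru_z-u\mathcal R_z)\,dz-(\mathcal Ru_w-u\mathcal R_w)\,dw
\]
is closed. We have $\mathcal R=1$ on the two legs of the triangle, so the integral along them from $(-b,-b)$ to $(b,b)$ is $2u(b,-b)-\phi(b)-\phi(-b)$. On the hypotenuse $z=w=x=\tanh(s/2)$ we have $\tau=\tau(s)$ and
\[
(u_z-u_w)\,dx=-i\,\partial_\perp\phi\,ds,\qquad(\tau_z-\tau_w)\,dx=-\tfrac12\tanh\tfrac T2\,ds .
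\]
This proves \eqref{eq:riemann}. For $\pi/2<\alpha<\pi$, comparing Taylor coefficients gives
\[
F(\tfrac12)+F'(\tfrac12)\le C_\alpha\,{}_2F_1\big(\tfrac12+i\lambda,\tfrac12-i\lambda;\tfrac12;\sin^2\tfrac\alpha2\big)=C_\alpha\frac{\cosh\alpha\lambda}{\cos(\alpha/2)} .
\]
The growth bound follows, since polynomial factors are absorbed by increasing $\alpha$ slightly.
\end{proof}

\subsection{A kernel on segments}

For $P=(z,\bar y)$ and $P'=(z',\bar y')$ consider the cross ratio
\[
\chi=\frac{(1-z\bar z')(1-\bar yy')}{(1-z\bar y)(1-\bar z'y')},\qquad\text{for which}\qquad
|\chi|=\frac{\cosh\frac{d(z,z')}2\,\cosh\frac{d(y,y')}2}{\cosh\frac{d(z,y)}2\,\cosh\frac{d(z',y')}2}.
\]
It is $G$-invariant, holomorphic in $P$ and antiholomorphic in $P'$. At real points, where $y=z$ and $y'=z'$, it equals $\cosh^2\frac{d(z,z')}2$. It never lies in $(-\infty,0]$. Indeed, it is the quotient of the values at $\bar z'$ and $\bar y$ of the map $s\mapsto\frac{1-zs}{1-y's}$, which sends $\D$ to a convex set not containing $0$. So for $0<\rho\le\frac12$ we may define
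\[
\kappa_\rho(\chi)=\int_\R(1+\zeta\cosh s)^{-8}\,ds,\qquad\zeta=\sqrt\chi/\rho,\quad\operatorname{Re}\zeta>0 .
\]

\begin{lemma}\label{lem:kernel}
With locally uniform convergence,
\begin{equation}\label{eq:pretrace}
\sum_{\gamma\in\Gamma}\kappa_\rho(\chi(P,\gamma P'))=\sum_jh_\rho(\lambda_j)\,u_j(P)\overline{u_j(P')},
\end{equation}
where $0<h_\rho(\lambda_j)\le C$ and $h_\rho(\lambda)\le Ce^{-\rho\lambda}h_{\rho/2}(\lambda)$ for $\lambda\ge0$. Furthermore
\[
\partial_z\partial_{\bar z'}\kappa_\rho(\chi)=\frac{\psi_\rho(\chi)}{(1-z\bar z')^2},\qquad
\partial_{\bar y}\partial_{y'}\kappa_\rho(\chi)=\frac{\psi_\rho(\chi)}{(1-\bar yy')^2},
\]
where $|\psi_\rho(\chi)|\le C(1+|\chi|/\rho^2)^{-3}$, and $\psi_\rho(\chi)\to1$ as $\chi/\rho^2\to0$ through positive values.
\end{lemma}

\begin{proof}
At real points \eqref{eq:pretrace} is Selberg's pre-trace formula \cite{iwaniec}, which applies because $\kappa_\rho$ is smooth and decays like $e^{-4d}$. With positive constants $c_M,c_M'$, the Selberg transform is
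\[
h_\rho(\lambda)=c_M\iint_{\R^2}\kappa_\rho\big(\cosh^2\tfrac s2+v^2\big)e^{i\lambda s}\,dv\,ds=c_M'\,\rho^8\int_\R\frac{e^{i\lambda s}\,ds}{(\rho+\cosh\frac s2)^7}.
\]
For the second equality, write $\kappa_\rho(\chi)=\int_\R m(\sqrt{\chi+v'^2})\,dv'$ with $m(x)=x^{-1}(1+x/\rho)^{-8}$, and use polar coordinates in $(v,v')$. This formula shows that $h_\rho(\lambda_j)$ is bounded, and positive when $\lambda_j$ is imaginary. On the real line, $h_\rho$ is a positive constant times $\rho^8$ times the sevenfold convolution of
\[
\ell_\rho(\lambda)=\int_\R\frac{e^{i\lambda s}\,ds}{\rho+\cosh\frac s2}=\frac{4\pi\sinh2\beta\lambda}{\sin\beta\,\sinh2\pi\lambda}>0,\qquad\beta=\arccos\rho .
\]
Since $e^{-2\beta|\lambda|}\sinh2\beta|\lambda|$ increases with $\beta$, we have $\ell_\rho\le Ce^{-\rho|\lambda|}\ell_{\rho/2}$. This inequality passes to the convolutions by the triangle inequality. In the same way $h_\rho(\lambda)\le C_\rho e^{-(\pi+\rho)|\lambda|}$, so by Lemma \ref{lem:riemann} the right side of \eqref{eq:pretrace} converges locally uniformly. The left side does too, since $|\kappa_\rho|\le C|\chi|^{-4}$. The identity therefore extends from the real points.

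Direct computation gives
\[
\partial_z\partial_{\bar z'}\log\chi=\frac{-1}{(1-z\bar z')^2},\qquad\partial_z\log\chi\cdot\partial_{\bar z'}\log\chi=\frac{1-\chi}{(1-z\bar z')^2},
\]
and symmetrically in the other pair of variables. So the derivative formulas hold with
\[
\psi_\rho=-\tfrac12\vartheta\kappa_\rho+\tfrac14(1-\chi)\vartheta^2\kappa_\rho,\qquad\vartheta=\zeta\partial_\zeta .
\]
As $\operatorname{Re}\zeta>0$, for $l=1,2$ we have
\[
|\vartheta^l\kappa_\rho|\le C\int_\R\frac{|\zeta|\cosh s\,ds}{(1+|\zeta|\cosh s)^9}\le C(1+|\zeta|)^{-8}.
\]
Together with $|\chi|\le|\zeta|^2$, this bounds $\psi_\rho$. Finally let $m_1(x)=(1+x)^{-8}$ and $m_2(x)=xm_1'(x)$. For $\zeta>0$, the substitution $v=\zeta\sinh s$ gives $\vartheta^l\kappa_\rho=\int_\R m_l'(\sqrt{\zeta^2+v^2})\,dv$. This tends to $-2m_l(0)$ as $\zeta\to0$, so $\psi_\rho\to1$.
\end{proof}

Let $\Omega=\Gamma\backslash G$ carry its invariant probability measure. For $\Lambda\ge1$ and $g\in G$ set, in half plane notation,
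\[
z_g=g(i\Lambda),\qquad o_g=g(i),\qquad y_g=g(i/\Lambda).
\]
Viewing these points in $\D$, the segment $P_g=(z_g,\bar y_g)$ has length $2\log\Lambda$ and midpoint $o_g$. With $h_j=h_\rho(\lambda_j)$, define
\begin{gather*}
\alpha_j(g)=\sqrt{h_j}\,(1-|z_g|^2)\,\partial_1u_j(P_g),\qquad\beta_j(g)=\sqrt{h_j}\,(1-|y_g|^2)\,\partial_2u_j(P_g),\\
A(g,g')=\sum_j\alpha_j(g)\overline{\alpha_j(g')},\qquad B(g,g')=\sum_j\beta_j(g)\overline{\beta_j(g')} .
\end{gather*}
The moduli of $A$ and $B$ are functions on $\Omega\times\Omega$.

\begin{lemma}\label{lem:key}
Suppose that $\Lambda$ is large and $\frac14\le\rho^2\Lambda\le2$. Then
\begin{enumerate}
\item[(a)] $|A|,|B|\le C$;
\item[(b)] for almost every $g$, $A(g,g)\to1$ and $B(g,g)\to1$ as $\Lambda\to\infty$;
\item[(c)] $\iint_{\Omega\times\Omega}|A|^2|B|^2\le C\Lambda^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:pretrace} writes $A$ and $B$ as sums over $\gamma\in\Gamma$. Let $g^{-1}\gamma g'=\left(\begin{smallmatrix}\mathsf a&\mathsf b\\\mathsf c&\mathsf d\end{smallmatrix}\right)$, and put $U=2\cosh\frac12d(z_g,\gamma z_{g'})$ and $U'=2\cosh\frac12d(y_g,\gamma y_{g'})$. Then
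\begin{equation}\label{eq:U}
U^2=2+\mathsf a^2+\mathsf d^2+\mathsf b^2\Lambda^{-2}+\mathsf c^2\Lambda^2,\qquad
U'^2=2+\mathsf a^2+\mathsf d^2+\mathsf b^2\Lambda^2+\mathsf c^2\Lambda^{-2}.
\end{equation}
The $\gamma$ term of $A$ has modulus $4U^{-2}|\psi_\rho(\chi)|$, and $|\chi|=UU'/(\Lambda+\Lambda^{-1})^2\ge\rho^2UU'/(8\Lambda)$. So this term is at most $CU^{-2}J^{-3}$, where $J=1+UU'/\Lambda$.

The factor $J$ controls the midpoint $o'=\gamma o_{g'}$. Let $\mathcal L_g$ be the complete geodesic $g(i\R_+)$. By \eqref{eq:U} and the Cauchy--Schwarz inequality,
\[
\sinh d(o',\mathcal L_g)=|\mathsf{ac}+\mathsf{bd}|\le UU'/\Lambda,\qquad
e^{d(o',o_g)}\le\mathsf a^2+\mathsf b^2+\mathsf c^2+\mathsf d^2\le U^2J^2 .
\]
Therefore $U^{-2}J^{-3}\le U^{-3/2}\omega_g(o')$, where
\[
\omega_g(o)=e^{-d(o,o_g)/4}\cosh^{-2}d(o,\mathcal L_g).
\]
The function $\omega_g$ does not depend on $\Lambda$. It is integrable on $\D$, as the area element in Fermi coordinates $(s,\varrho)$ about $\mathcal L_g$ is $\cosh\varrho\,d\varrho\,ds$. Its logarithm is Lipschitz and $M$ has positive injectivity radius, so $\sum_\gamma\omega_g(\gamma o)\le C$ for all $g$ and $o$. The same argument applies to $B$, and we conclude that
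\begin{gather*}
|A(g,g')|\le C\Phi_g(z_{g'},o_{g'}),\qquad|B(g,g')|\le C\Phi_g(y_{g'},o_{g'}),\\
\text{where}\quad\Phi_g(z,o)=\sum_\gamma e^{-\frac34d(z_g,\gamma z)}\,\omega_g(\gamma o)\le C .
\end{gather*}
This proves (a).

For (b), the identity term of $A(g,g)$ and of $B(g,g)$ is $\psi_\rho(4/(\Lambda+\Lambda^{-1})^2)$, which tends to $1$. For almost every $g$, no $\gamma\ne1$ fixes $g(0)$ or $g(\infty)$, so that $\mathsf{bc}\ne0$. Then $U,U'\to\infty$ and each remaining term tends to zero. These terms are dominated by the summable sequence $C\omega_g(\gamma o_g)$.

For (c), fix $g$. The function $e^{-\frac34d(z_g,\cdot)}$ is square integrable on $\D$, so Minkowski's inequality gives $\|\Phi_g(\cdot,o)\|_{L^2(\D)}\le C$ for every $o$. The function $\Psi(z,o,y)=\Phi_g(z,o)^2\Phi_g(y,o)^2$ is invariant under the diagonal action of $\Gamma$, and its logarithm is uniformly Lipschitz. So $\Psi(z_{g'},o_{g'},y_{g'})$ is at most $C$ times the integral of $\Psi$ over the product of the unit balls about these three points. We integrate this bound over $g'\in\Omega$ and unfold, so that $o$ ranges over a fundamental domain $\mathcal F$ and $g'$ over $G$. This gives
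\[
\int_\Omega|A|^2|B|^2\,dg'\le C\sup_{z,o,y}|E(z,o,y)|\int_{\mathcal F}\|\Phi_g(\cdot,o)\|_{L^2(\D)}^4\,do,
\]
where $E(z,o,y)$ is the set of $g'\in G$ for which $z_{g'},o_{g'},y_{g'}$ lie within distance $1$ of $z,o,y$. If $g_0$ and $g'$ both lie in this set, then by \eqref{eq:U} the entries of $g_0^{-1}g'$ satisfy $|\mathsf a|,|\mathsf d|\le C$ and $|\mathsf b|,|\mathsf c|\le C/\Lambda$. For large $\Lambda$ this forces $|\mathsf a|\ge c$. Haar measure is a multiple of $d\mathsf a\,d\mathsf b\,d\mathsf c/|\mathsf a|$, so $|E|\le C\Lambda^{-2}$.
\end{proof}

\subsection{Singular values of the products}

Let $s_1\ge s_2\ge\cdots$ be the singular values of the map $\Pi_n:\xi\mapsto f_\xi$ from symmetric $n\times n$ matrices to $L^2(M)$. They are the same for real and complex scalars.

\begin{theorem}\label{thm:prod}
Let $M$ be hyperbolic and let $n$ be large. Then
\[
s_l\ge e^{-C\sqrt l}\quad\text{for }l\le cn^2,\qquad\qquad s_l\le e^{-c\sqrt l}\quad\text{for }l\ge Cn .
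\]
In particular, \eqref{eq:input} holds.
\end{theorem}

\begin{proof}
The upper bound is the usual consequence of analyticity. By Lemma \ref{lem:riemann}, $f_\xi$ is bounded by $e^{C\sqrt n}|\xi|$ on a fixed complex neighborhood of $M$. Taylor polynomials of degree $D$ on a fixed partition of $M$ into small pieces therefore approximate $\Pi_n$ with rank $CD^2$ and error $e^{C\sqrt n}2^{-D}$. We prove the lower bound in four steps.

\emph{Step 1: truncation.} Take $\Lambda=m$ and $\rho=m^{-1/2}$. By Lemma \ref{lem:kernel}, and Lemma \ref{lem:key}(a) applied with $\rho/2$, the terms with $\lambda_j>D\sqrt m$ contribute at most $Ce^{-D}$ to $A(g,g)$ and to $B(g,g)$. Fix $D$ so that this is at most $\frac12$. By Weyl's law we can choose $m\asymp n$ such that $\lambda_j>D\sqrt m$ for all $j>n$. Let $A_n,B_n$ be the sums over $j\le n$. By Lemma \ref{lem:key}(b) and Fatou's lemma, for large $n$,
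\begin{equation}\label{eq:trace}
\int_\Omega A_n(g,g)B_n(g,g)\,dg\ge\tfrac15 .
\end{equation}

\emph{Step 2: many directions on long segments.} Keep $\rho=m^{-1/2}$ fixed from now on. For a complex $n\times n$ matrix $\xi$, the function
\[
\mathcal T\xi(P)=(1-z\bar y)^2\sum_{i,j=1}^n\xi_{ij}\sqrt{h_ih_j}\;\partial_1u_i(P)\,\partial_2u_j(P)
\]
is holomorphic and $\Gamma$-invariant. Define $\mathcal T_\Lambda\xi\in L^2(\Omega)$ by $\mathcal T_\Lambda\xi(g)=4(\Lambda+\Lambda^{-1})^{-2}\,\mathcal T\xi(P_g)$. Up to a factor of modulus one that does not depend on $\xi$, this equals $\sum\xi_{ij}\alpha_i(g)\beta_j(g)$. Let $H_\Lambda$ be the compression of $\mathcal T_\Lambda^*\mathcal T_\Lambda$ to the symmetric matrices. Then
\[
\operatorname{tr}H_m\ge\tfrac1{10},\qquad\operatorname{tr}H_m^2\le Cn^{-2},\qquad\operatorname{tr}H_{2m}\le C .
\]
The first bound follows from \eqref{eq:trace}, since the symmetric part of $\alpha\otimes\beta$ has squared norm at least $\frac12|\alpha|^2|\beta|^2$. For the second, allowing nonsymmetric matrices and all indices $i,j$ can only increase the trace of the square, and turns it into the integral in Lemma \ref{lem:key}(c). The third follows from Lemma \ref{lem:key}(a) with $\Lambda=2m$.

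The eigenvalues of $H_m$ below $1/(20n^2)$ sum to at most $1/20$. By Cauchy--Schwarz there are at least $2c_1n^2$ others, for some constant $c_1>0$. At most $c_1n^2$ eigenvalues of $H_{2m}$ exceed $C/(c_1n^2)$. Intersecting the two spectral subspaces, we find a space $\mathcal S$ of symmetric matrices with $\dim\mathcal S\ge c_1n^2$ on which
\begin{equation}\label{eq:doubling}
\|\mathcal T_m\xi\|\ge c|\xi|/n,\qquad\|\mathcal T_{2m}\xi\|\le C\|\mathcal T_m\xi\| .
\end{equation}

\emph{Step 3: return to the surface.} For $|\operatorname{Re}\theta|<\pi/2$ let $P(\theta)=(\tan\frac\theta2,-\tan\frac\theta2)\in\D^2$. The function $g\mapsto\mathcal T\xi(gP(\theta))$ is an element of $L^2(\Omega)$ that depends holomorphically on $\theta$. Call its norm $\mathcal N(\theta)$. Adding an imaginary number to $\theta$ moves $P(\theta)$ by an element of $G$, a translation along the imaginary diameter. So $\mathcal N$ depends only on $\operatorname{Re}\theta$, and $\log\mathcal N$ is convex by the three lines theorem.

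We have $gP(\theta_\Lambda)=P_g$ for $\theta_\Lambda=\frac\pi2-2\arctan\frac1\Lambda$. Here $\theta_1=0$ and $\theta_{2m}-\theta_m\asymp1/n$. For nonzero $\xi\in\mathcal S$, convexity and \eqref{eq:doubling} give
\begin{equation}\label{eq:real}
\|\mathcal T_1\xi\|=\mathcal N(0)\ge\mathcal N(\theta_m)\left(\frac{\mathcal N(\theta_m)}{\mathcal N(\theta_{2m})}\right)^{\theta_m/(\theta_{2m}-\theta_m)}\ge e^{-Cn}|\xi| .
\end{equation}

\emph{Step 4: removing the derivatives.} For symmetric $\xi$, $\mathcal T_1\xi$ is the function $\sum\xi_{ij}\sqrt{h_ih_j}\,\nabla\phi_i\cdot\nabla\phi_j$ on $M$. Since $2\nabla\phi_i\cdot\nabla\phi_j=(\Delta+\mu_i+\mu_j)(\phi_i\phi_j)$, we can write
\[
2\mathcal T_1\xi=\Delta f_{\xi'}+f_{\xi''},
\]
where $\xi',\xi''$ depend linearly on $\xi$ and have norm at most $Cn|\xi|$. Let $l\le c_1n^2/2$. There is a unit vector $\xi\in\mathcal S$ for which $\xi'$ and $\xi''$ are both orthogonal to the top $l-1$ right singular vectors of $\Pi_n$. Then $\|f_{\xi'}\|,\|f_{\xi''}\|\le Cns_l$, and
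\[
\|\Delta f_{\xi'}\|^2\le\|f_{\xi'}\|\,\|\Delta^2f_{\xi'}\|\le n^Cs_l .
\]
Comparing with \eqref{eq:real} gives $s_l\ge e^{-Cn}$. Finally, $s_l$ is nondecreasing in $n$. Applying the last bound with the smallest admissible $n$, which is $O(\sqrt l)$, gives $s_l\ge e^{-C\sqrt l}$.
\end{proof}

\section{Examples and Choice of Weights}\label{sec:ex}

\subsection{Band-limited kernels}

When the kernel has finite rank, one can ask for a reference set with no error at all. The exact count requires knowing every linear relation among the products. On a hyperbolic surface there are none, in any degree.

\begin{theorem}\label{thm:alg}
On a closed hyperbolic surface, the eigenfunctions $\phi_1,\phi_2,\dots$ are algebraically independent over $\mathbb C$.
\end{theorem}

\begin{proof}
Passing to the double cover if necessary, we may assume the surface is orientable. In \eqref{eq:riemann} we have $\int|\tau(s)-\frac12|\,ds\le1$. So, with an error bounded independently of the segment,
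\[
u_j(z,\bar y)=\int_y^zv_j\,ds+O_j(1),\qquad v_j=\tfrac14F_j'(\tfrac12)\,\phi_j-\tfrac i2F_j(\tfrac12)\,\partial_\perp\phi_j .
\]
Here $v=(v_1,\dots,v_n)$ is a continuous function on the unit tangent bundle.

Suppose a nonzero polynomial vanishes on $(\phi_1,\dots,\phi_n)$, and let $H$ be its homogeneous part of highest degree. By uniqueness of the extension, the polynomial also vanishes on $(u_1,\dots,u_n)$. Let the segment wind more and more times around a closed geodesic. In the limit we get $H(\int v\,d\sigma)=0$, where $\sigma$ is the invariant probability measure on that orbit. By Sigmund's theorem \cite{sigmund}, such measures are weakly dense among all invariant probability measures of the geodesic flow. So $H$ vanishes on the convex set $\{\int v\,d\sigma:\sigma\text{ invariant}\}$. Being a homogeneous polynomial, it vanishes on the cone over this set, hence on its real span, and hence on its complex span.

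We claim that this span is $\mathbb C^n$. Otherwise some nontrivial combination $\sum b_jv_j$ integrates to zero over every oriented closed geodesic. Reversing the orientation changes the sign of $\partial_\perp$, so $\sum b_jF_j'(\frac12)\phi_j$ integrates to zero over every closed geodesic. By the theorem of Guillemin and Kazhdan \cite{gk}, a smooth function with this property on a closed negatively curved surface is zero. Since $F_j'(\frac12)>0$, every $b_j$ vanishes, which proves the claim. Thus $H=0$, a contradiction.
\end{proof}

In particular, the square of a nonconstant band-limited witness is never band-limited.

\begin{corollary}
Let $M$ be hyperbolic, replace $k$ by $\sum_{j\le n}e^{-t\mu_j}\phi_j(x)\phi_j(z)$ with $n\ge1$, and let $N\ge(n+1)^2$. Almost surely, the smallest reference set with $\Err=0$ has exactly $\binom{n+1}2+1$ points.
\end{corollary}

\begin{proof}
A nonzero analytic function vanishes only on a null set, so almost surely $\phi_0,\dots,\phi_n$ are linearly independent on $X$ and on $Y$. The proof of Lemma \ref{lem:labels} then shows that $\Err=0$ if and only if $Q_n=0$. Carath\'eodory's theorem gives the upper bound.

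Now fix the indices of a nonempty set $R$ with $|R|\le\binom{n+1}2$, and condition on its points. By Theorem \ref{thm:alg}, the span of $1$ and the products $\phi_i\phi_j$ with $1\le i,j\le n$ has dimension $\binom{n+1}2+1$. So it contains a nonconstant $f$ that vanishes on $R$. If $Q_n=0$ for some weights, then $\sum_{z\in Z}f(z)=0$. This has probability zero, because some point of $Z$ lies outside $R$ and the level sets of $f$ are null.
\end{proof}

For example, take $n=99$. Then $100$ points give $\Heat=0$ on any surface. On the sphere these eigenfunctions are the harmonics of degree at most $9$, so $19^2=361$ points give $\Err=0$. On every hyperbolic surface it takes $4951$.

\subsection{Optimizing the weights}

Theorem \ref{thm:main} suggests choosing the weights to flatten the pointwise square of the kernel. Consider
\[
\mathcal E(R,a)=\iint k(z,z')^2\,d\nu(z)\,d\nu(z')=\sum_{i,j\ge0}e^{-t(\mu_i+\mu_j)}\,\nu(\phi_i\phi_j)^2 .
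\]
Every witness satisfies $\sum_je^{t\mu_j}w_j^2\le C$, so Cauchy--Schwarz gives $\Err\le C\sqrt{\mathcal E}$ with no assumption on the products. The Carath\'eodory constructions of Section \ref{sec:mmd}, with the index $0$ included, make $\mathcal E$ at most $Ce^{-cr}$ on a sphere or a flat torus and at most $Ce^{-c\sqrt r}$ on a hyperbolic surface. So a minimizer of $\mathcal E$ over $|R|\le r$ attains the optimal rate in all three geometries. For a given $R$, finding the weights is a convex quadratic program that uses only the $|R|\times N$ block of $k$.

\section{Conclusions}

We showed that the number of reference points needed for heat kernel MMD at accuracy $\delta$ is of order $\log(1/\delta)$ in constant nonnegative curvature and $\log^2(1/\delta)$ in constant negative curvature. The difference comes from the high frequency tails of products of eigenfunctions, which on a hyperbolic surface fill as many dimensions as analyticity allows. These are statements about numerical accuracy at a fixed diffusion time. The errors involved are far below the sampling fluctuations of the statistic, so they do not imply a loss of testing power. The proofs use the bidisk, which is special to dimension two. It remains open whether the same squaring occurs in higher dimensions or in variable negative curvature.

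\end{document}
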